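# Minimax-Optimal Rates for Learning Embedding Tables from One Markov Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze stochastic gradient descent (SGD) for models that keep one parameter vector for each state of a finite Markov chain. The data form a single trajectory, and each loss involves only the vectors of $k$ consecutive states. The chain is unknown and need only be irreducible, and the model may be misspecified. General guarantees for Markovian data multiply the sample size by the mixing time. We show that these models do not pay that factor.

For convex Lipschitz losses and fixed $k$, averaged projected SGD with count-based step sizes has, after $2T$ steps, expected excess risk
$$
O\Big(\sum_v\min\big\{\mu(v),\sqrt{\mu(v)/T}\big\}+M(T)\Big).
$$
Here $\mu$ is the stationary distribution and $M(T)$ is the expected stationary mass of the states not visited in $T$ steps. The first term is the minimax rate for independent data. The second decays exponentially on the scale of the largest expected hitting time. On every individual chain, any estimator with $T$ samples has worst-case risk of at least this order, even if it knows the chain.

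For smooth nonconvex losses, constant-step SGD also retains its independent-data rate up to additive transient terms. The proofs use a hitting-time potential that is switched on at the first visit to each state. We also treat strongly convex losses and negative sampling.

## 1 Introduction

An embedding table assigns a row of parameters to every word, item or vertex. Such tables are often trained on short windows of consecutive observations, such as successive clicks or the endpoints of an edge crossed by a random walk. SGD suits this task because each step changes only the rows in the current window. Graph regularization, pairwise ranking and factorization of edge weights all have this form.

What is known about SGD here depends on how the windows arrive. For independent windows and convex losses, per-row step sizes attain the minimax rate (Duchi et al., 2013). For windows cut from one Markov trajectory, the available bounds require more samples by a factor of the mixing time $t_{\rm mix}$ (Duchi et al., 2012; Dorfman and Levy, 2022; Beznosikov et al., 2023). This is also the cost of *thinning*, which keeps about one window in every $t_{\rm mix}$ steps.

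Nagaraj et al. (2020) asked when thinning can be beaten. They proved that it cannot be for general misspecified least squares, and they obtained an improvement for a Gaussian autoregressive chain with independent noise. Analyses of random-walk methods on graphs have thinned the walk (Yang et al., 2017) or restarted it independently (Salim et al., 2019). To our knowledge, whether embedding tables need the mixing factor has remained open.

We show that they do not, on any finite irreducible chain. Suppose there are $n$ states and the window length is fixed. For convex Lipschitz losses, SGD reaches excess risk $\varepsilon$ after
$$
O\Big(\frac{n}{\varepsilon^2}+t_{\rm hit}\log\frac1\varepsilon\Big)
$$
steps, where $t_{\rm hit}$ is the largest expected hitting time. The algorithm stores no samples and uses no parameter of the chain. Theorem 3.1 gives a finer bound, and Theorem 8.1 matches it chain by chain, with no logarithmic gap.

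The empirical risk need not approach the population risk at this rate, because visit frequencies can converge slowly. We therefore argue differently. Subtracting a linear term makes every loss nonnegative and zero at the optimum. The linear term is centered row by row, and its Poisson equation has a solution bounded independently of the chain.

For the nonnegative part, a visit to $u$ is followed by a wait of mean $1/\mu(u)$. The loss observed at that visit therefore accounts for the population loss at $u$ until the next visit. Rows do change during the wait, but only when the chain passes through them. We show that the resulting error is bounded by a multiple of the total distance moved by the iterates.

### 1.1 Related work

**Comparison with existing guarantees.** Table 1 compares sufficient sample sizes. For unrestricted losses the mixing factor is necessary (Duchi et al., 2012; Nagaraj et al., 2020). Sarkar et al. (2026) give recent matching bounds under the Polyak–Łojasiewicz condition.

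| Sampling and source | Convex Lipschitz | Smooth nonconvex |
|---|---|---|
| Independent windows (Duchi et al., 2013; Ghadimi and Lan, 2013) | $n/\varepsilon^2$ | $n/\varepsilon^4$ |
| One trajectory (thinning; Duchi et al., 2012; Beznosikov et al., 2023) | $\widetilde O(t_{\rm mix}\,n/\varepsilon^2)$ | $\widetilde O(t_{\rm mix}\,n/\varepsilon^4)$ |
| One trajectory (Theorems 3.1 and 3.4) | $n/\varepsilon^2+t_{\rm hit}\log(1/\varepsilon)$ | $n/\varepsilon^4+t_{\rm hit}\log(1/\varepsilon)$ |

*Table 1. Orders of sufficient sample sizes for uniform $\mu$, with the window length and regularity constants fixed. The nonconvex target is $n\,\mathbb E\|\nabla F\|^2\le\varepsilon^2$.*

**Learning without a mixing factor.** Rates without this factor are known for well-specified regression (Simchowitz et al., 2018; Ziemann and Tu, 2022). For empirical risk minimization with the square loss, Ziemann et al. (2024) replace it by a variance term after a burn-in that depends on mixing. We instead restrict which rows each loss may read, and allow arbitrary chains and general losses.

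**Poisson equations and hitting times.** Poisson corrections are classical in stochastic approximation (Benveniste et al., 1990). Even (2023) and Powell and Lyu (2024) use return times to control stored gradients and surrogates, and hitting times multiply their rates. The closest result is that of Peng (2026), who obtains an additive hitting-time cost for tabular temporal-difference learning by exploiting its nonnegative linear recursion. We use two devices from that paper. Lemma 5.1 is a forward-time version, for windows, of its anchored local Poisson equation. That paper also pairs nonnegative weights with hitting potentials that vanish at the visited state, as we do in Proposition 5.2.

**Online-to-batch conversion.** Agarwal and Duchi (2013) convert regret into risk for dependent data by charging the movement of the iterates times a mixing time. Theorem 4.2 charges the movement alone. The stationary missing mass has been studied as an estimation target by Pananjady et al. (2024).

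### 1.2 Contributions

1. We give matching upper and lower bounds for convex local losses on every finite irreducible chain. They agree up to a factor of two in the sample size and a constant depending only on the window length.
2. We prove an online-to-batch conversion for learners that update only the rows in the current window. Its coefficients do not depend on the chain.
3. We remove the mixing factor from the guarantee for constant-step SGD on smooth nonconvex local losses.

### 1.3 Organization

Section 2 defines the model and Section 3 states the main results. Section 4 formulates the conversion theorem, which Section 5 proves. Section 6 treats nonconvex losses, Section 7 gives extensions, and Section 8 proves the lower bounds. The appendices contain the regret calculations and the commute-time estimates.

## 2 Problem Formulation

### 2.1 State chain, hitting times, and missing mass

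**Assumption 2.1 (State chain).** The process $(S_t)_{t\ge0}$ is an irreducible Markov chain on a set $V$ of $n\ge2$ states. It has transition matrix $P$ and starts from its stationary distribution $\mu$.

The chain may be periodic or nonreversible. Remark 3.5 allows other initial laws. A subscript on $\mathbb E$ or $\mathbb P$ specifies the initial state or law. Put $\mu_{\max}=\max_v\mu(v)$ and
$$
\tau_u=\inf\{t\ge0:S_t=u\},\qquad h_u(s)=\mathbb E_s\tau_u,\qquad t_{\rm hit}=\max_{u,s}h_u(s).
$$
We repeatedly use
$$
Ph_u(s)-h_u(s)=\frac{\mathbf 1\{s=u\}}{\mu(u)}-1,\qquad h_u(s)\le h_v(s)+h_u(v).\tag{2.1}
$$
For $s\ne u$, the identity is the first-step equation. It then holds at $s=u$ because both sides have $\mu$-mean zero. The inequality follows from the strong Markov property at $\tau_v$.

Our bounds involve
$$
\Psi(T)=\sum_v\min\big\{\mu(v),\sqrt{\mu(v)/T}\big\},\qquad
M(T)=\sum_v\mu(v)\,\mathbb P_\mu(\tau_v\ge T).
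$$
Cauchy–Schwarz gives $\Psi(T)\le\sqrt{n/T}$. Markov's inequality, applied on successive blocks of length $\lceil2t_{\rm hit}\rceil$, gives
$$
M(T)\le\max_{s,v}\mathbb P_s(\tau_v\ge T)\le\overline M(T):=2^{-\lfloor T/\lceil2t_{\rm hit}\rceil\rfloor}.\tag{2.2}
$$

### 2.2 Local losses

Fix a window length $k\ge1$. Let $(\xi_t)$ be i.i.d. marks, independent of the chain, and define
$$
Z_t=(S_t,\dots,S_{t+k-1},\xi_t),\qquad A_t=A(Z_t)=\{S_t,\dots,S_{t+k-1}\}.
$$
The marks can generate labels whose law depends arbitrarily on the states in the window. Note that $\mathbb P_\mu(v\in A_0)\le k\mu(v)$.

A table is an element $x=(x_v)_{v\in V}$ of $(\mathbb R^d)^V$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_1=\sum_v\|x_v\|$. A measurable loss $f(x;Z)$ is **local** if it depends on $x$ only through the rows $x_v$ with $v\in A(Z)$. We assume that $f(x;Z_0)$ is integrable for every $x$, and we seek to minimize
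$$
F(x)=\mathbb E_\mu f(x;Z_0).
$$
Each upper bound uses one of the following two assumptions.

**Assumption 2.2 (Convex losses).** The domain is $\mathcal X=\prod_v\mathcal X_v$, where each $\mathcal X_v\subset\mathbb R^d$ is compact and convex with diameter at most $D$. The loss is local, finite and convex on $(\mathbb R^d)^V$. At points of $\mathcal X$, every row of every subgradient has norm at most $G$. We write $x^\star$ for a minimizer of $F$ on $\mathcal X$.

**Assumption 2.3 (Smooth losses).** The loss is local and differentiable. For all $x,x',u,Z$,
$$
\|\nabla_uf(x;Z)\|\le G,\qquad
\|\nabla_uf(x;Z)-\nabla_uf(x';Z)\|\le L\sum_{v\in A(Z)}\|x_v-x'_v\|.
$$
The initial table satisfies $F(x_0)-\inf F\le\Delta$.

**Example 2.4 (Losses on an edge).** Let $k=2$, and let $y$ be a bounded label observed on the transition $(u,v)$. The total-variation loss $|x_u-y|+c|x_u-x_v|$ and the ranking loss $(1-y(x_u-x_v))_+$ satisfy Assumption 2.2 on a box. The factorization loss $(\langle e(x_u),e(x_v)\rangle-y)^2$, with $e(z)=z/\sqrt{1+\|z\|^2}$, satisfies Assumption 2.3.

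### 2.3 SGD along the trajectory

Let $N_{t,v}=\#\{s\le t:v\in A_s\}$. For convex losses, start from a fixed $x_0\in\mathcal X$, take $g_t\in\partial f(x_t;Z_t)$, and update
$$
x_{t+1,v}=\Pi_{\mathcal X_v}\Big(x_{t,v}-\frac{D}{G\sqrt{N_{t,v}}}\,g_{t,v}\Big),\qquad v\in A_t.\tag{2.3}
$$
Here $\Pi$ is Euclidean projection, and the other rows are unchanged. For smooth losses, start from a fixed $x_0$ and use
$$
x_{t+1}=x_t-\eta\nabla f(x_t;Z_t).\tag{2.4}
$$
Throughout, $T\ge k$ is an integer and $\bar x=T^{-1}\sum_{t=T}^{2T-1}x_t$.

## 3 Main Results

### 3.1 Convex losses

**Theorem 3.1 (Convex local losses).** Under Assumptions 2.1 and 2.2, the iterates (2.3) satisfy
$$
\mathbb EF(\bar x)-F(x^\star)\le150k^5GD\,\Psi(T)+3kGD\,M(T).
$$

By Theorem 8.1, every estimator based on $T$ windows of the same chain has worst-case risk at least $GD(\Psi(T)+M(T))/32$. The bound (2.2) gives the following consequence.

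**Corollary 3.2 (Guarantee in terms of hitting time).** For fixed $k$ and $0<\varepsilon\le GD$, expected excess risk $\varepsilon$ is attained with
$$
T=O\Big(\frac{G^2D^2}{\varepsilon^2}\Big(\sum_v\sqrt{\mu(v)}\Big)^2+t_{\rm hit}\log\frac{2GD}{\varepsilon}\Big).
$$

**Example 3.3 (Walks on tori).** For the lazy walk on a cycle, $t_{\rm mix}$ and $t_{\rm hit}$ are both of order $n^2$. The sufficient count falls from $\widetilde O(n^3/\varepsilon^2)$ to $O(n/\varepsilon^2+n^2\log(1/\varepsilon))$. On the three-dimensional torus, $t_{\rm mix}\asymp n^{2/3}$ and $t_{\rm hit}\asymp n$ (Levin and Peres, 2017). The count falls from $\widetilde O(n^{5/3}/\varepsilon^2)$ to $O(n/\varepsilon^2)$.

### 3.2 Smooth nonconvex losses

**Theorem 3.4 (Smooth local losses).** Under Assumptions 2.1 and 2.3, the iterates (2.4) satisfy, for every $\eta>0$,
$$
\frac1T\sum_{t=T}^{2T-1}\mathbb E\|\nabla F(x_t)\|^2
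\le\frac{\Delta}{\eta T}+56k^7\eta\mu_{\max}LG^2+\frac{3k^2G^2}{T}+k^2\mu_{\max}G^2M(T).
$$

For fixed $k$, the function $F$ is $O(\mu_{\max}L)$-smooth. The first two terms are therefore the usual bound for SGD with independent samples.

For uniform $\mu$, the quantity $n\|\nabla F\|^2$ is the mean square of the normalized row gradients $\nabla_vF/\mu(v)$. For $\varepsilon\le G$, a step size of order $\varepsilon^2/(LG^2)$ brings its expected time average below $\varepsilon^2$ with
$$
T=O\Big(\frac{nL\Delta G^2}{\varepsilon^4}+\frac{nG^2}{\varepsilon^2}+t_{\rm hit}\log\frac{2G}{\varepsilon}\Big).
$$

**Remark 3.5 (Arbitrary initial law).** If $T\ge\max\{k,t_{\rm hit}\}$, both theorems hold for every initial law, with $\overline M(T)$ in place of $M(T)$. Section 4.2 verifies this.

## 4 A Framework for Local Online Learning

The convex analysis uses only the regret of the algorithm and the distance it moves. We state it in that generality.

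### 4.1 Local learners

**Definition 4.1.** A *local learner* starts from a fixed $x_0$ and chooses $x_{t+1}$ as a measurable function of $Z_0,\dots,Z_t$. For some deterministic function $a\ge0$, it satisfies
$$
\|x_{t+1,v}-x_{t,v}\|\le a_{t,v}:=a(N_{t,v})\mathbf 1\{v\in A_t\}.
$$

The updates (2.3) and (2.4) are local, with $a(j)=D/\sqrt j$ and $a(j)=\eta G$ for $j\ge1$. For the analysis, let the learner run for $T_+=2T+k-1\le3T$ steps, and put
$$
N_v=N_{T_+-1,v},\qquad \bar n=\sum_v\min\{1,\mathbb EN_v\},\qquad
m_v=\sum_{t<T_+}\mathbb Ea_{t,v},\qquad m=\sum_vm_v.
$$
Since $\sum_vN_v\ge1$, we have $\bar n\ge1$.

**Theorem 4.2 (Online-to-batch conversion without mixing).** Under Assumptions 2.1 and 2.2, consider a local learner with iterates in $\mathcal X$ and expected regret
$$
\mathrm{Reg}=\sum_{t<T_+}\mathbb E\big[f(x_t;Z_t)-f(x^\star;Z_t)\big].
$$
Then
$$
\mathbb EF(\bar x)-F(x^\star)\le\frac{\mathrm{Reg}+11k^4Gm+6k^3GD\bar n}{T}+3kGD\,M(T).
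$$

Section 5.4 gives the proof. Appendix A deduces Theorem 3.1 from it.

### 4.2 A time shift

Consecutive windows overlap, so we compare $x_t$ with a slightly later window. Define
$$
X_t=S_{t+k-1},\qquad Z_t^+=Z_{t+k-1},\qquad I_{t,u}=\mathbf 1\{u\in\{X_0,\dots,X_t\}\},
$$
and let $\mathcal G_t=\sigma(S_0,\dots,S_{t+k-1},\xi_0,\dots,\xi_{t-1})$. Both $x_t$ and $I_{t,u}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the state $X_{t+1}$ has law $P(X_t,\cdot)$, and $Z_t^+$ has the law of $Z_0$ under $\mathbb P_{X_t}$.

The initial law enters the proofs of Theorems 3.1, 3.4 and 4.2 only through
$$
\mathbb EN_v\le5kT\mu(v),\qquad
\sum_u\mu(u)\,\mathbb E(1-I_{t,u})\le M(T)\quad\text{for }t\ge T.\tag{4.1}
$$
The first $T_+$ windows involve at most $4T$ time steps, and each visit belongs to at most $k$ windows. Both inequalities therefore hold under stationarity.

For any initial law, summing the identity in (2.1) shows that the expected number of visits to $v$ in $4T$ steps is at most $\mu(v)(4T+t_{\rm hit})$. The first inequality thus persists when $T\ge t_{\rm hit}$. By (2.2), the second holds with $\overline M(T)$. This justifies Remark 3.5.

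### 4.3 A nonnegative part and a centered part

We use the following interchange theorem (Rockafellar and Wets, 1982). For finite convex integrands that are integrable at every point, each element of $\partial F(x)$ is the expectation of a measurable selection of $\partial f(x;Z)$.

Optimality of $x^\star$ then gives a selection $g(Z)\in\partial f(x^\star;Z)$ whose mean $\bar g=\mathbb E_\mu g(Z_0)$ satisfies $\langle\bar g,x-x^\star\rangle\ge0$ on $\mathcal X$. Because $\mathcal X$ is a product,
$$
\langle\bar g_v,x_v-x_v^\star\rangle\ge0\qquad\text{for every }v\text{ and }x_v\in\mathcal X_v.\tag{4.2}
$$
Locality gives $g_v(Z)=0$ for $v\notin A(Z)$, and hence $\|\bar g_v\|\le kG\mu(v)$. For a window $Z$ with first state $s_0$, put
$$
\zeta_v(Z)=g_v(Z)-\frac{\mathbf 1\{s_0=v\}}{\mu(v)}\,\bar g_v,\qquad
\varphi(x;Z)=f(x;Z)-f(x^\star;Z)-\langle\zeta(Z),x-x^\star\rangle.\tag{4.3}
$$

**Lemma 4.3 (Nonnegative excess loss).** For $x,x'\in\mathcal X$,
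$$
0\le\varphi(x;Z)\le3kGD,\qquad \mathbb E_\mu\varphi(x;Z_0)=F(x)-F(x^\star),
$$
$$
|\varphi(x;Z)-\varphi(x';Z)|\le3kG\sum_{v\in A(Z)}\|x_v-x_v'\|.
$$

*Proof.* The function $\varphi$ is the sum of
$$
f(x;Z)-f(x^\star;Z)-\langle g(Z),x-x^\star\rangle
\quad\text{and}\quad
\langle\bar g_{s_0},x_{s_0}-x^\star_{s_0}\rangle/\mu(s_0).
$$
The first term is nonnegative by convexity and is $2G$-Lipschitz in each row of $A(Z)$. The second is nonnegative by (4.2) and is $kG$-Lipschitz in row $s_0$. Both vanish at $x^\star$, which gives the range. The formula for the mean follows from $\mathbb E_\mu\zeta(Z_0)=0$. ∎

## 5 Hitting-Time Analysis

### 5.1 An anchored Poisson equation

The next lemma adapts the anchored construction of Peng (2026, Lemma 5.2).

**Lemma 5.1 (Bounded Poisson solution).** Fix $v\in V$. Let $b(Z)\in\mathbb R^d$ have norm at most $G$ and vanish unless $v\in A(Z)$. Then
$$
U(s)=\mathbb E_s\sum_{t<\tau_v}b(Z_t)
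$$
satisfies $\|U(s)\|\le kG$ and
$$
U(s)-PU(s)=\mathbb E_sb(Z_0)-\frac{\mathbf 1\{s=v\}}{\mu(v)}\,\mathbb E_\mu b(Z_0).
$$

*Proof.* A window starting at $t<\tau_v$ contains $v$ only if $t\ge\tau_v-k+1$. At most $k-1$ terms of the sum are therefore nonzero. For $s\ne v$, the equation follows by separating the term $t=0$. Both sides have $\mu$-mean zero, so it also holds at $v$. ∎

### 5.2 From visited states to the population

In Sections 5.2 and 5.3, $(x_t)$ is any local learner. Bounds on functions of the table are needed only on a set containing the iterates.

**Proposition 5.2 (First-visit potential).** Let $(\varphi_u)_{u\in V}$ be functions of the table with values in $[0,B]$. Put $\Phi=\sum_u\mu(u)\varphi_u$, and define the movement cost
$$
J=\sum_{t<2T}\sum_u\mu(u)\,\mathbb E\Big[I_{t,u}\,h_u(X_{t+1})\big(\varphi_u(x_{t+1})-\varphi_u(x_t)\big)\Big].
$$
Then
$$
\sum_{t=T}^{2T-1}\mathbb E\Phi(x_t)\le\sum_{t<2T}\mathbb E\varphi_{X_t}(x_t)+J+BT\,M(T).
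$$

*Proof.* Define
$$
W_t=\sum_u\mu(u)\,I_{t,u}\,h_u(X_t)\,\varphi_u(x_t)\ge0.
$$
Since $h_u(u)=0$, we have $W_0=0$. For the same reason, switching on an indicator costs nothing:
$$
I_{t+1,u}\,h_u(X_{t+1})=I_{t,u}\,h_u(X_{t+1}).
$$
Thus $\mathbb E(W_{t+1}-W_t)$ equals the $t$-th term of $J$ plus
$$
\sum_u\mu(u)\,\mathbb E\big[I_{t,u}\,(h_u(X_{t+1})-h_u(X_t))\,\varphi_u(x_t)\big].
$$
Condition on $\mathcal G_t$, and use (2.1) and $I_{t,X_t}=1$. The last display becomes
$$
\mathbb E\varphi_{X_t}(x_t)-\sum_u\mu(u)\,\mathbb E[I_{t,u}\varphi_u(x_t)].
$$
Summing over $t<2T$ and using $W_{2T}\ge0$ gives
$$
\sum_{t<2T}\sum_u\mu(u)\,\mathbb E[I_{t,u}\varphi_u(x_t)]\le\sum_{t<2T}\mathbb E\varphi_{X_t}(x_t)+J.
$$
Discard the nonnegative terms with $t<T$ on the left. For $t\ge T$, the states with $I_{t,u}=0$ contribute at most $BM(T)$ to $\mathbb E\Phi(x_t)$, by (4.1). ∎

### 5.3 The movement cost

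Bounding $h_u$ by $t_{\rm hit}$ in $J$ would introduce a factor that depends on the chain. The following estimate avoids it.

**Lemma 5.3 (Local variation of hitting times).** For all $u,v\in V$ and $j\ge0$,
$$
\mathbb E_v|h_u(S_j)-h_u(v)|\le\frac{2j}{\mu(v)}.\tag{5.1}
$$
Moreover, for every $t$,
$$
\mathbb E\big[a_{t,v}\,|h_u(X_{t+1})-h_u(v)|\big]\le\frac{2k}{\mu(v)}\,\mathbb Ea_{t,v}.\tag{5.2}
$$

*Proof.* Let $Y=h_u(S_j)-h_u(v)$. The triangle inequality in (2.1) gives $Y_+\le h_v(S_j)$. The identity in (2.1) gives
$$
\mathbb E_vh_v(S_j)\le j\big(1/\mu(v)-1\big),\qquad \mathbb E_vY\ge-j.
$$
Now (5.1) follows from $|Y|=2Y_+-Y$.

For (5.2), partition $\{v\in A_t\}$ according to the first $i\in\{0,\dots,k-1\}$ with $S_{t+i}=v$. On this event, every window starting by time $t$ either contains time $t+i$ or ends before it. Hence the event, and the value of $N_{t,v}$ on it, are determined by $S_0,\dots,S_{t+i}$. Since $X_{t+1}=S_{t+k}$, we may apply the Markov property at time $t+i$ and (5.1) with $j=k-i$. Summing over $i$ proves (5.2). ∎

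**Proposition 5.4 (Movement cost of a local loss).** Let $\varphi(x;Z)\in[0,B]$ satisfy
$$
|\varphi(x;Z)-\varphi(x';Z)|\le\lambda\sum_{v\in A(Z)}\|x_v-x'_v\|.
$$
For $\varphi_u(x)=\mathbb E_u\varphi(x;Z_0)$, the movement cost satisfies $J\le k^2B\bar n+3k^3\lambda m$.

*Proof.* Let $Z'$ be a stationary window independent of the data. Write $S'_0,\dots,S'_{k-1}$ for its states, $A'=A(Z')$, and $h'=h_{S_0'}$. Then
$$
J=\mathbb E\sum_{t<2T}I_{t,S'_0}\,h'(X_{t+1})\big(\varphi(x_{t+1};Z')-\varphi(x_t;Z')\big).
$$
Let $w$ be a state of $A'$ with the largest value of $m_v$, with ties broken in a fixed order. The numbers $m_v$ are deterministic, so $w$ depends only on $Z'$. Split
$$
h'(X_{t+1})=h'(w)+\big(h'(X_{t+1})-h'(w)\big).
$$

*The constant part.* The indicator $I_{t,S'_0}$ is nondecreasing in $t$. The sum over $t$ therefore telescopes, and this part is at most $B\,\mathbb E[h'(w)I_{2T-1,S'_0}]$. We have $\mathbb EI_{2T-1,u}\le\min\{1,\mathbb EN_u\}$. Also, (5.1) with $v=u$ gives
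$$
\mathbb E[\mathbf 1\{S'_0=u\}h_u(w)]\le\mu(u)\sum_{j<k}\mathbb E_uh_u(S_j)\le k^2.
$$
By independence, the constant part is at most $k^2B\bar n$.

*The remainder.* By the Lipschitz bound and the triangle inequality, the remainder is at most $\lambda(J_1+J_2)$, where
$$
J_1=\mathbb E\sum_{v\in A'}\sum_{t<2T}a_{t,v}\,|h'(X_{t+1})-h'(v)|,\qquad
J_2=\mathbb E\sum_{v\in A'}m_v\,|h'(v)-h'(w)|.
$$
Condition on $Z'$ and apply (5.2). Since $\mathbb P(v\in A')\le k\mu(v)$, we obtain $J_1\le2k^2m$.

For each $v\in A'\setminus\{w\}$, choose positions $i<j$ with $\{S'_i,S'_j\}=\{v,w\}$. Distinct states $v$ give distinct pairs of positions. The choice of $w$ ensures that $m_v\le m_{S'_i}$, whichever of the two states comes first. The function $h'$ is known at time $i$, so the Markov property and (5.1) give
$$
J_2\le\sum_{i<j}\mathbb E\big[m_{S'_i}\,|h'(S'_j)-h'(S'_i)|\big]
\le\sum_{i<j}2(j-i)\,\mathbb E\frac{m_{S'_i}}{\mu(S'_i)}
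=\frac{k^3-k}{3}\,m.
$$
Thus $J_1+J_2\le3k^3m$. ∎

### 5.4 Proof of the conversion theorem

*Proof of Theorem 4.2.* Apply Propositions 5.2 and 5.4 to the function $\varphi$ in (4.3), with $B=3kGD$ and $\lambda=3kG$. Lemma 4.3 and convexity of $F$ give
$$
T\big(\mathbb EF(\bar x)-F(x^\star)\big)\le\sum_{t<2T}\mathbb E\varphi(x_t;Z_t^+)+3k^3GD\bar n+9k^4Gm+3kGD\,TM(T).\tag{5.3}
$$
It remains to bound the two parts of the sum on the right.

*The loss differences.* Replacing $x_t$ by $x_{t+k-1}$ in $f(x_t;Z_t^+)$ costs at most $G\|x_{t+k-1}-x_t\|_1$. These costs have total expectation at most $kGm$. After the replacement, the sum is the regret without its first $k-1$ terms, each of which is at least $-kGD$. Therefore
$$
\sum_{t<2T}\mathbb E\big[f(x_t;Z_t^+)-f(x^\star;Z_t^+)\big]\le\mathrm{Reg}+kGm+k^2GD.\tag{5.4}
$$

*The linear terms.* Fix $v$ and put
$$
e_t=x_{t,v}-x_v^\star,\qquad Q_v=\sum_{t<2T}\mathbb E\langle\zeta_v(Z_t^+),e_t\rangle.
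$$
Let $U$ be given by Lemma 5.1 with $b=g_v$. Conditioning on $\mathcal G_t$ and summing by parts gives
$$
\begin{aligned}
Q_v&=\sum_{t<2T}\mathbb E\langle U(X_t)-U(X_{t+1}),e_t\rangle\\
&=\mathbb E\langle U(X_0),e_0\rangle-\mathbb E\langle U(X_{2T}),e_{2T}\rangle+\sum_{t<2T}\mathbb E\langle U(X_{t+1}),e_{t+1}-e_t\rangle.
\end{aligned}
$$
Hence $|Q_v|\le2kGD+kGm_v$. The bound $\|\zeta_v(Z)\|\le2kG\,\mathbf 1\{v\in A(Z)\}$ also gives $|Q_v|\le2kGD\,\mathbb EN_v$. Taking the better bound for each row yields
$$
\sum_v|Q_v|\le2kGD\bar n+kGm.\tag{5.5}
$$
Insert (5.4) and (5.5) into (5.3), and use $\bar n\ge1$. ∎

## 6 Analysis of Nonconvex Losses

We now apply Proposition 5.2 to squared row gradients. The gradient at $u$ depends on every row that can share a window with $u$, so we need to control commute times between such rows. Define
$$
q(u,v)=\mathbb P_\mu(u\in A_0,\ v\in A_0),\qquad \kappa(u,v)=h_u(v)+h_v(u),
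$$
$$
\nu_s(u,v)=\mathbb E_s\,\#\{t<\tau_u:u\in A_t,\ v\in A_t\}.
$$

**Lemma 6.1 (Commute times within a window).** For every irreducible chain,
$$
\sum_{u,v}\mu(u)\mu(v)\,q(u,v)\,\kappa(u,v)\le k^3\mu_{\max}.\tag{6.1}
$$
For every $s$, we have $\nu_s(u,u)\le k$, and $\nu_s(u,v)\le2k\,q(u,v)\kappa(u,v)$ when $u\ne v$.

Inequality (6.1) is a weighted relative of Foster's (1949) theorem on effective resistances; see Tetali (1999) for a nonreversible counterpart. Appendix B proves the lemma.

*Proof of Theorem 3.4.* We have $q(u,v)\le k\mu_{\max}$ and $\sum_uq(u,v)\le k^2\mu(v)$. Assumption 2.3 gives
$$
\|\nabla_uF(x)\|\le kG\mu(u),\qquad
\|\nabla_uF(x)-\nabla_uF(x')\|\le L\sum_vq(u,v)\|x_v-x_v'\|.\tag{6.2}
$$
Each step has $\|x_{t+1}-x_t\|_1\le k\eta G$, and (4.1) gives $m_v\le5kT\eta G\mu(v)$. Put
$$
\beta=\eta\mu_{\max}LG^2,\qquad
\chi(x;Z)=\langle\nabla F(x),\nabla f(x;Z)\rangle,\qquad
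\varphi_u(x)=\frac{\|\nabla_uF(x)\|^2}{\mu(u)}.
$$
Then $\Phi=\|\nabla F\|^2$, and we may take $B=k^2\mu_{\max}G^2$.

*Descent along the trajectory.* By (6.2),
$$
F(x_{t+1})\le F(x_t)-\eta\chi(x_t;Z_t)+\tfrac12Lk\mu_{\max}(k\eta G)^2.
$$
Thus $\sum_{t<T_+}\chi(x_t;Z_t)\le\Delta/\eta+\tfrac32k^3T\beta$. By (6.2) again, $|\chi|\le kG^2$, and $\chi(\cdot;Z)$ is $2k^2\mu_{\max}LG$-Lipschitz for $\|\cdot\|_1$. Shifting time as in (5.4), with $\|x_{t+k-1}-x_t\|_1\le k^2\eta G$, gives
$$
\sum_{t<2T}\chi(x_t;Z_t^+)\le\frac\Delta\eta+k^2G^2+6k^4T\beta.\tag{6.3}
$$

*Gradients at the visited states.* Let $U_u(s;x)$ be given by Lemma 5.1 for the state $u$ and $b=\nabla_uf(x;\cdot)$. Define
$$
K(s;x)=\sum_u\langle\nabla_uF(x),U_u(s;x)\rangle.
$$
Then $|K|\le k^2G^2$ and
$$
K(s;x)-PK(s;x)=\mathbb E_s\chi(x;Z_0)-\varphi_s(x).\tag{6.4}
$$
The definition of $U_u$ gives
$$
\|U_u(s;x)-U_u(s;x')\|\le L\sum_v\nu_s(u,v)\|x_v-x'_v\|.
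$$
By (6.2) and Lemma 6.1, the Lipschitz constant of $K(s;\cdot)$ in row $v$ is therefore at most
$$
kGL\sum_u\big(q(u,v)+\mu(u)\nu_s(u,v)\big)\le2k^3GL\,r_v,
\qquad r_v:=\mu(v)+\sum_u\mu(u)q(u,v)\kappa(u,v).
$$
Inequality (6.1) gives $\sum_v\mu(v)r_v\le2k^3\mu_{\max}$. Evaluate (6.4) at $(X_t,x_t)$, take expectations and sum by parts. This yields
$$
\sum_{t<2T}\mathbb E\big[\varphi_{X_t}(x_t)-\chi(x_t;Z_t^+)\big]
\le2k^2G^2+2k^3GL\sum_vm_vr_v
\le2k^2G^2+20k^7T\beta.\tag{6.5}
$$

*The movement cost.* By (6.2),
$$
\mu(u)\,|\varphi_u(x_{t+1})-\varphi_u(x_t)|\le2kGL\,\mu(u)\sum_vq(u,v)\,a_{t,v}.
$$
Apply (5.2) and $h_u(v)\le\kappa(u,v)$, followed by (6.1) and $\sum_{u,v}q(u,v)\le k^2$. We obtain
$$
\begin{aligned}
J&\le2kGL\sum_{u,v}\mu(u)q(u,v)\,m_v\Big(\kappa(u,v)+\frac{2k}{\mu(v)}\Big)\\
&\le10k^2T\eta LG^2\,(k^3\mu_{\max}+2k^3\mu_{\max})=30k^5T\beta.
\end{aligned}
$$
Substitute this bound, (6.3) and (6.5) into Proposition 5.2, and divide by $T$. ∎

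## 7 Extensions

### 7.1 Strongly convex losses

Theorem 4.2 also preserves fast rates. Appendix A proves the following consequence.

**Corollary 7.1 (Strongly convex local losses).** Under Assumptions 2.1 and 2.2, suppose that $f(x;Z)-\frac\alpha2\sum_{v\in A(Z)}\|x_v\|^2$ is convex for some $\alpha>0$. Replace the step size in (2.3) by $1/(\alpha N_{t,v})$. Then
$$
\mathbb EF(\bar x)-F(x^\star)\le\frac{G^2}{\alpha}\Big(\frac{24k^4n\,(1+\log(3T))}{T}+6k\,M(T)\Big).
$$

### 7.2 Negative sampling

Contrastive losses also read rows drawn independently of the trajectory (Mikolov et al., 2013). Such losses are not local, but they are still sparse. For example, a window of $k_0$ states together with $k-k_0$ independent draws from $\mu$ meets the conditions on $A(Z)$ below.

**Proposition 7.2 (Sparse nonlocal losses).** Let Assumption 2.1 hold. Suppose Assumption 2.3 holds with $A(Z)$ replaced by any set, determined by $Z$, such that $|A(Z)|\le k$ and $\mathbb P_\mu(v\in A(Z_0))\le k\mu(v)$. Then the iterates (2.4) satisfy
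$$
\frac1{2T}\sum_{t<2T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{\Delta}{2\eta T}+3k^4(1+\mu_{\max}t_{\rm hit})\Big(\eta\mu_{\max}LG^2+\frac{G^2}T\Big).
$$

*Proof.* Inequalities (6.2) and (6.3) use only the two stated properties of $A(Z)$. Put
$$
H(s;x)=\sum_u\mu(u)h_u(s)\,\mathbb E_u\chi(x;Z_0).
$$
By (2.1), $H(s;x)-PH(s;x)=\|\nabla F(x)\|^2-\mathbb E_s\chi(x;Z_0)$. By (6.2), $|H|\le k^2\mu_{\max}t_{\rm hit}G^2$ and
$$
|H(s;x)-H(s;x')|\le t_{\rm hit}\,\mathbb E_\mu|\chi(x;Z_0)-\chi(x';Z_0)|\le2k^3\mu_{\max}^2t_{\rm hit}LG\,\|x-x'\|_1.
$$
Summation by parts now gives
$$
\sum_{t<2T}\mathbb E\big[\|\nabla F(x_t)\|^2-\chi(x_t;Z_t^+)\big]\le\mu_{\max}t_{\rm hit}\,(2k^2G^2+4k^4T\beta).
$$
Add (6.3) and divide by $2T$. ∎

For uniform $\mu$, the factor $t_{\rm hit}/n$ takes the place of $t_{\rm mix}$. It is of order $\log n$ on the two-dimensional torus and is bounded on the three-dimensional torus.

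## 8 Lower Bounds and the Role of Locality

### 8.1 A lower bound for each chain

Fix a stationary irreducible chain, and take $d=1$ and $\mathcal X_v=[-D/2,D/2]$. An estimator may be randomized and may know $P$. It observes the states in the first $T$ windows and the entire functions $f(\cdot;Z_t)$ for $t<T$, and it returns $\hat x\in\mathcal X$.

Let $\mathcal R_P(T)$ be the infimum, over estimators, of the worst expected excess risk over losses satisfying Assumption 2.2. The statistical part of the next proof follows the Assouad argument of Duchi et al. (2013).

**Theorem 8.1 (Statistical and coverage lower bound).** For every such chain and all $k,T\ge1$,
$$
\mathcal R_P(T)\ge\frac{GD}{32}\big(\Psi(T)+M(T)\big).
$$
Consequently, for $T\ge k$, the output $\bar x$ of (2.3) has expected excess risk at most $4800k^5\,\mathcal R_P(T)$.

*Proof.* Fix numbers $\delta_v\in[0,1]$, and draw $\theta$ uniformly from $\{-1,1\}^V$. At time $t$, use the mark to generate a sign $Y_t$ with conditional mean $\theta_{S_t}\delta_{S_t}$. Set $f(x;Z_t)=-GY_tx_{S_t}$. The excess risk of $x$ is
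$$
G\sum_v\mu(v)\delta_v\,(D/2-\theta_vx_v).
$$
Let $\mathrm{TV}_v$ be the total-variation distance between the laws of the data given $\theta_v=1$ and given $\theta_v=-1$. Then $\mathbb E[\theta_v\hat x_v]\le D\,\mathrm{TV}_v/2$, and so
$$
\mathcal R_P(T)\ge\frac{GD}2\sum_v\mu(v)\delta_v(1-\mathrm{TV}_v).\tag{8.1}
$$

*The statistical term.* Take $\delta_v=\frac14\min\{1,(T\mu(v))^{-1/2}\}$. The relative entropy between signs with means $\delta_v$ and $-\delta_v$ is
$$
\delta_v\log\frac{1+\delta_v}{1-\delta_v}\le4\delta_v^2.
$$
The law of the trajectory does not depend on $\theta$. With the other signs fixed, flipping $\theta_v$ therefore gives relative entropy at most $4\delta_v^2T\mu(v)\le1/4$. Pinsker's inequality and convexity give $\mathrm{TV}_v\le1/2$. By (8.1), $\mathcal R_P(T)\ge GD\,\Psi(T)/16$.

*The coverage term.* Take $\delta_v=1$. On $\{\tau_v\ge T\}$, the data do not depend on $\theta_v$. Hence $1-\mathrm{TV}_v\ge\mathbb P_\mu(\tau_v\ge T)$, and (8.1) gives $\mathcal R_P(T)\ge GD\,M(T)/2$.

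Averaging the two bounds proves the first claim. The second follows from Theorem 3.1. ∎

### 8.2 One row outside the window

The conclusion of Theorem 3.1 can fail if the loss reads a single row outside its window. The following two-state construction is of the kind used by Nagaraj et al. (2020).

**Proposition 8.2 (Necessity of locality).** For every $0<p\le1/4$ and $T\ge1$, there are two chains on $\{0,1\}$ with $t_{\rm hit}\le2/p$ and the following property. For $k=1$ and the loss $f(x;Z_t)=-G(2S_t-1)x_1$, any estimator that is not told the chain has expected excess risk at least $GD/(32\sqrt{1+pT})$ on one of them.

*Proof.* Let $\delta=1/(8\sqrt{1+pT})$. For $\theta=\pm1$, put
$$
P_\theta(0,1)=p(1+\theta\delta),\qquad P_\theta(1,0)=p(1-\theta\delta).
$$
Then $\mu_\theta(1)=(1+\theta\delta)/2$ and $F_\theta(x)=-G\theta\delta x_1$.

The initial laws have relative entropy at most $4\delta^2$. Bounding relative entropy by $\chi^2$-divergence, each transition adds at most $(2p\delta)^2/(p/4)=16p\delta^2$. The total is at most $1/4$, so the total-variation distance is at most $1/2$. As in (8.1), the average excess risk is at least $GD\delta/4$. ∎

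## 9 Discussion

For convex local losses with a fixed window length, the cost of Markov dependence is the stationary mass that the trajectory has not yet reached. Plain SGD attains the resulting rate on every finite irreducible chain. For smooth nonconvex local losses, it likewise keeps the leading terms of its independent-data guarantee.

The guarantees are in expectation and involve averaging over time, and we have not optimized their dependence on $k$. Minimax optimality is claimed only for convex Lipschitz losses. The sequence of row indices must itself be Markov, so a slowly changing hidden context is not covered. We also leave open whether the factor $\mu_{\max}t_{\rm hit}$ in Proposition 7.2 is needed for negative sampling.

## Appendix A. Regret and Movement of Projected SGD

The regret calculations below are the standard ones of Zinkevich (2003) and Hazan et al. (2007), applied row by row as in Streeter and McMahan (2010).

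Fix a row $v$. Suppose its $j$-th update occurs at time $t$ with step size $\eta_j$, and let $d_j$ be its distance from $x^\star_v$ just before that update. Projection is nonexpansive, so the row moves by at most $\eta_jG$, and
$$
\langle g_{t,v},x_{t,v}-x_v^\star\rangle\le\frac{d_j^2-d_{j+1}^2}{2\eta_j}+\frac{\eta_jG^2}{2}.\tag{A.1}
$$

*Proof of Theorem 3.1.* Here $\eta_j=D/(G\sqrt j)$ and $d_j\le D$. The sum of (A.1) over $j\le N_v$ is at most $\frac32GD\sqrt{N_v}$. Also $\sum_{j\le N_v}\eta_jG\le2D\sqrt{N_v}$. Hence
$$
\mathrm{Reg}\le\tfrac32GD\sum_v\mathbb E\sqrt{N_v},\qquad m\le2D\sum_v\mathbb E\sqrt{N_v}.
$$
Since $N_v$ is a nonnegative integer, $\sqrt{N_v}\le N_v$. Together with Jensen's inequality, this shows that both $\mathbb E\sqrt{N_v}$ and $\min\{1,\mathbb EN_v\}$ are at most $\min\{\mathbb EN_v,\sqrt{\mathbb EN_v}\}$. By (4.1), the sum of the latter over $v$ is at most $5kT\Psi(T)$. Theorem 4.2 gives the result, because $5k(\frac32+22k^4+6k^3)\le150k^5$. ∎

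*Proof of Corollary 7.1.* Here $\eta_j=1/(\alpha j)$. Strong convexity lets us subtract $\alpha d_j^2/2$ from (A.1) when bounding the regret. The distance terms become $\frac\alpha2((j-1)d_j^2-jd_{j+1}^2)$, and their sum is nonpositive. With $\ell=1+\log(3T)$, we obtain
$$
\mathrm{Reg}\le\frac{nG^2\ell}{2\alpha},\qquad m\le\frac{nG\ell}{\alpha},\qquad\bar n\le n.
$$
Now consider two tables in $\mathcal X$ that differ only in row $v$, and a window containing $v$. Strong monotonicity of the subgradients gives $\alpha\|x_v-x'_v\|^2\le2G\|x_v-x_v'\|$. We may therefore take $D=2G/\alpha$, and Theorem 4.2 gives the claim. ∎

## Appendix B. Commute-Time Estimates

We use two classical facts about a finite connected network with conductances $q$ and effective resistances $R$ (Lyons and Peres, 2016, Chapters 2 and 4).

- **Dirichlet's principle.** If $\omega(u)=1$ and $\omega(v)=0$, then $1/R(u,v)\le\sum_{\{s,s'\}}q(s,s')(\omega(s)-\omega(s'))^2$.
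- **Kirchhoff's formula.** Draw a spanning tree with probability proportional to the product of its conductances. It contains the edge $\{u,v\}$ with probability $q(u,v)R(u,v)$.

*Proof of Lemma 6.1.* For $k=1$, the sum in (6.1) is zero. For $k\ge2$, the conductances $q(u,v)$ with $u\ne v$ form a connected network, by irreducibility. Fix $u\ne v$, write $\kappa=\kappa(u,v)$, and define
$$
\omega(s)=\frac{h_v(s)-h_u(s)+h_u(v)}{\kappa}.
$$
Then $\omega(u)=1$ and $\omega(v)=0$. By (2.1), $0\le\omega\le1$ and
$$
(\omega-P\omega)(s)=\frac1\kappa\Big(\frac{\mathbf 1\{s=u\}}{\mu(u)}-\frac{\mathbf 1\{s=v\}}{\mu(v)}\Big).
$$
Stationarity gives
$$
\begin{aligned}
\mathbb E_\mu(\omega(S_j)-\omega(S_0))^2
&=2\,\mathbb E_\mu\big[\omega(S_0)(\omega(S_0)-\omega(S_j))\big]\\
&=2\sum_{i<j}\mathbb E_\mu\big[\omega(S_0)\,(\omega-P\omega)(S_i)\big]\le\frac{2j}\kappa.
\end{aligned}
$$
Dirichlet's principle now yields
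$$
\frac1{R(u,v)}\le\sum_{0\le i<j<k}\mathbb E_\mu(\omega(S_j)-\omega(S_i))^2\le\frac{k^3}{3\kappa}.
$$
Thus $\kappa(u,v)\le k^3R(u,v)/3$. Let $\mathcal T$ be the random spanning tree. By Kirchhoff's formula, the sum in (6.1) is at most
$$
\frac{2k^3}3\,\mu_{\max}\;\mathbb E\sum_{\{u,v\}\in\mathcal T}\min\{\mu(u),\mu(v)\}.
$$
Root the tree and charge each edge to its endpoint farther from the root. Each vertex is charged at most once, so the inner sum is at most one. This proves (6.1).

It remains to bound $\nu_s$. At most $k-1$ windows start before $\tau_u$ and contain $u$, so $\nu_s(u,u)\le k$.

Let $v\ne u$. Optional stopping in (2.1), applied to $h_v$, followed by the triangle inequality, gives
$$
\mathbb E_s\#\{r<\tau_u:S_r=v\}=\mu(v)\big(h_v(u)-h_v(s)+h_u(s)\big)\le\mu(v)\kappa(u,v).\tag{B.1}
$$
Taking $s=v$ shows that $\mu(v)\kappa(u,v)\ge1$. By symmetry, $\mu(u)\kappa(u,v)\ge1$.

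If one of the windows above also contains $v$, then $v$ is visited fewer than $k$ steps before $\tau_u$ or fewer than $k$ steps after it. By (B.1) and the Markov property, the first event has probability at most
$$
\mu(v)\kappa(u,v)\,\mathbb P_v(\tau_u<k)\le q(u,v)\kappa(u,v).
$$
The second has probability
$$
\mathbb P_u(\tau_v<k)\le q(u,v)/\mu(u)\le q(u,v)\kappa(u,v).
$$
Since at most $k-1$ windows are counted, $\nu_s(u,v)\le2k\,q(u,v)\kappa(u,v)$. ∎
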